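\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=32mm]{geometry}
\title{Second-order cone representability of generic slices of the positive semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cork}{\operatorname{cork}}
\newcommand{\sxdeg}{\operatorname{sxdeg}}
\newcommand{\Gr}{\operatorname{Gr}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\begin{document}
\maketitle
\begin{abstract}
Averkov classified the second-order cone representable (socr) slices of the cone $\cS_+^3$ of positive semidefinite matrices of size $3$. We ask which generic slices of $\cS_+^k$ are socr, and give the answer for all sizes and dimensions. A generic slice is socr if and only if its non-zero matrices have corank at most $2$ and the kernels of its matrices of corank $2$, viewed as a family of projective lines, have no focal point. Consequently, for $k \ge 3$, almost every $n$-dimensional subspace cuts out a socr slice if and only if $n \le \min\{6,(k+5)/2\}$. The necessity rests on an obstruction that applies in the absence of neighborliness. We also show that the smallest block size in a semidefinite lift of a generic slice is its maximal corank or exceeds it by one, and we determine which generic slices of $\cS_+^k$ have a lift with blocks of size $k-1$.
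\end{abstract}

\section{Introduction}

Fawzi \cite{Faw} proved that semidefinite constraints of size $3$ cannot always be replaced by second-order cone constraints, even if auxiliary variables are allowed. Averkov \cite{Av1} determined exactly when they can. For larger sizes, there are results of two kinds. On the positive side, Scheiderer constructed second-order cone representations for closed convex semi-algebraic sets in the plane \cite{Sch2} and for hyperbolicity cones with Nash-smooth boundary \cite{Sch3}. On the negative side, Averkov \cite{Av2} and Saunderson \cite{Sau} showed that large neighborly configurations exclude such representations. These results do not decide the typical case, because a spectrahedral cone of dimension at least $4$ can have singularities that survive all small perturbations (see \cite{BKL}). In this note we ask which \emph{generic} semidefinite constraints can be lifted to second-order cone constraints, and we answer the question for every size and every number of variables. Generic lifting properties are named as a motivation in the acknowledgments of \cite{Av1}, but they do not seem to have been studied for sizes above $3$.

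Let $\cS^k$ be the space of real symmetric $k \times k$ matrices and $\cS_+^k$ its cone of positive semidefinite (psd) matrices. A linear subspace $L \subseteq \cS^k$ defines the \emph{slice}
\[
	S(L) := L \cap \cS_+^k .
\]
The \emph{semidefinite extension degree} $\sxdeg(S)$ of a convex cone $S$ is the least $m \ge 1$ such that $S$ is a linear image of the intersection of $(\cS_+^m)^\ell$ with a linear subspace, for some $\ell$ \cite{Av2}. As $\cS_+^2$ is isomorphic to the three-dimensional Lorentz cone, $S$ is called \emph{second-order cone representable (socr)} if $\sxdeg(S) \le 2$.

Let $\Gr(n)$ be the Grassmannian of $n$-dimensional subspaces of $\cS^k$. A statement holds for \emph{generic} $L \in \Gr(n)$ if it holds outside a nowhere dense semi-algebraic set. It then holds almost surely for the span of $n$ independent Gaussian matrices. For generic $L$, the slice $S(L)$ is $\{0\}$ or has dimension $n$.

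The \emph{corank} of a matrix is the dimension of its kernel. We write $\cork(L)$ for the largest corank of a non-zero matrix in $S(L)$, with $\cork(L) := 0$ if there is none. We call a matrix $A \in S(L)$ of corank $2$ \emph{focal} if there are a basis $v,w$ of $\ker A$ and a matrix $B \in L \setminus \R A$ with
\begin{equation} \label{focal}
	Bw = 0 \qquad \text{and} \qquad v^\top B v = 0 .
\end{equation}
The name comes from line geometry. For generic $L$, the kernels of the matrices of corank $2$ in $S(L)$ form a smooth family of lines in $\mathbb{P}^{k-1}$, with $n-4$ parameters. Condition \eqref{focal} says that $B$ is an infinitesimal motion within this family that keeps the point $w$ on the line. Our main result is the following.

\begin{thm} \label{main}
	Let $k \ge 3$ and $L \in \Gr(n)$.
	\begin{itemize}
		\item[(a)] If $\cork(L) \le 2$ and $S(L)$ has no focal matrix, then $S(L)$ is socr.
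		\item[(b)] For generic $L$, the converse holds as well.
	\end{itemize}
\end{thm}

Thus the socr slices of $\cS_+^k$ have a semi-algebraic description, up to a nowhere dense set. The case $\cork(L) \le 1$ of (a) is contained in \cite{Sch3}. Genericity is needed in (b): the slice $\setcond{A \in \cS_+^3}{a_{12}=0}$ is socr \cite{Av1} and has focal matrices.

All slices of $\cS_+^3$ of dimension at most $4$ are socr, and generic ones of dimension $5$ are not \cite{Av1}. Theorem~\ref{main} yields the generic threshold for every size:

\begin{cor} \label{threshold}
	Let $k \ge 3$ and $1 \le n \le \binom{k+1}{2}$. If
	\[
		n \le \min\left\{6, \frac{k+5}{2}\right\},
	\]
	then $S(L)$ is socr for generic $L \in \Gr(n)$. Otherwise, there is a non-empty open subset of $\Gr(n)$ on which $S(L)$ is never socr.
\end{cor}

As Table~\ref{tab} shows, the threshold grows with the size. The reason is that a family of lines avoids focal points more easily in a larger space.

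\begin{table}[htb]
\begin{center}
\begin{tabular}{lll}
	\hline
	\textbf{size $k$} & \textbf{generic slices are socr for} & \textbf{source} \\
	\hline
	$3$ & $n \le 4$ & \cite{Av1} \\
	$4$ & $n \le 4$ & Corollary~\ref{threshold} \\
	$5,6$ & $n \le 5$ & Corollary~\ref{threshold} \\
	$\ge 7$ & $n \le 6$ & Corollary~\ref{threshold} \\
	\hline
\end{tabular}
\end{center}
\caption{\label{tab} The exact ranges. For $k \ge 4$, the range $n \le 3$ follows from \cite{Sch2}.}
\end{table}

The known obstruction reads as follows. Call a finite subset $T$ of a closed convex semi-algebraic cone $S$ \emph{$m$-neighborly} if each $m$-element subset of $T$ is the zero set in $T$ of a linear function that is non-negative on $S$. If $S$ has arbitrarily large $m$-neighborly subsets, then $\sxdeg(S) > m$; see \cite{Av2} and \cite[Theorem~2.13]{Sch2}. Theorem~\ref{main}(b) uses a different obstruction, Proposition~\ref{obstruction}, which depends on the sign of a Taylor coefficient. It applies to cones that the former does not detect:

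\begin{cor} \label{example}
	The $5$-dimensional slice of $\cS_+^4$ consisting of the psd matrices
	\[
		\begin{pmatrix}
			x_0 & 0 & x_1 & x_2 \\
			0 & x_0 & 0 & x_2 \\
			x_1 & 0 & x_2 & x_3 \\
			x_2 & x_2 & x_3 & x_4
		\end{pmatrix}
	\]
	is not socr, although it has no $2$-neighborly subset with four or more elements.
\end{cor}

Problem~1 of \cite{Av1} asks for the slices of $\cS_+^k$ with $\sxdeg \le m$. Theorem~\ref{main} solves its generic version for $m=2$. For larger blocks, the corank determines the answer up to one unit, and we decide between the two values in several ranges.

\begin{thm} \label{blocks}
	Let $L \in \Gr(n)$ and $c := \cork(L)$. Then $\sxdeg S(L) \le c+1$. For generic $L$ with $c \ge 2$, one has $n \ge \binom{c+1}{2}+1$ and $\sxdeg S(L) \ge c$, and moreover:
	\begin{itemize}
		\item[(a)] $\sxdeg S(L) = c$ if $n = \binom{c+1}{2}+1$, and also if $n \le k + c - k/c$.
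		\item[(b)] $\sxdeg S(L) = c+1$ if $n \ge k + \binom{c}{2} + 2$, and also if $c = k-1$ and $n \ge \binom{k}{2}+2$.
	\end{itemize}
\end{thm}

\begin{cor} \label{sizes}
	Let $k \ge 3$ and $m \ge 2$. For generic $L \in \Gr(n)$, the following hold.
	\begin{itemize}
		\item[(a)] If $n \le \binom{m+1}{2}+1$, then $\sxdeg S(L) \le m$.
		\item[(b)] $\sxdeg S(L) \le k-1$ if and only if $L$ has co-dimension at least $k-1$ or $S(L)$ contains no matrix of rank one.
	\end{itemize}
\end{cor}

By (a), blocks of size $\lceil \sqrt{2n}\, \rceil$ suffice for a generic slice, however large $k$ is. In contrast, the slice of psd Hankel matrices, of dimension $n = 2k-1$, needs blocks of size $(n+1)/2$ \cite{Av2}. Part (b) solves the generic version of Averkov's problem for $m=k-1$. We leave the following range open.

\begin{prob}
	Let $3 \le c \le k-2$ and $\max\{\binom{c+1}{2}+1,\ k+c-k/c\} < n \le k + \binom{c}{2}+1$. Which generic $L \in \Gr(n)$ with $\cork(L)=c$ satisfy $\sxdeg S(L) = c$?
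\end{prob}

\section{Proofs}

We use standard facts on semi-algebraic sets and maps from \cite{BCR}: dimensions of fibers, Sard's theorem, semi-algebraic choice, analyticity on a dense open set, and Puiseux expansions. Vectors are columns, and $e_1,e_2,\ldots$ are the standard unit vectors.

A real function on a product $U \times V$ has \emph{rank at most $m$} if it has the form $\sum_{i=1}^m f_i(a) g_i(w)$. Let $\Sigma_m$ be the set of finite sums of squares of such functions. Then $\Sigma_1$ consists of the finite sums of products $f(a)g(w)$ with $f,g \ge 0$, and $\Sigma_1 \cdot \Sigma_m \subseteq \Sigma_m$. For maps $Y : U \to \cS_+^m$ and $y : V \to \R^m$, one has $y^\top Y y = |Y^{1/2}y|^2 \in \Sigma_m$.

Membership in $\Sigma_m$ can be \emph{glued}: if it holds on each of finitely many rectangles $U_i \times V_i$ that cover $U \times V$, then it holds on $U \times V$. To see this, refine the cover to a finite partition into rectangles and extend all factors by zero.

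Now let $U,V$ be topological spaces with base points $a_0,w_0$. \emph{Locally} means after shrinking $U,V$ to neighborhoods of these points. Let $\cB$ be the algebra spanned by the products $f(a)g(w)$ of bounded functions. Let $\cC \subseteq \cB$ be the subalgebra spanned by the constants and by those products in which one factor is continuous and zero at its base point. Locally, every product $f(a)g(w)$ of continuous functions lies in $\cC$.

Part (a) of the first proposition is a version of \cite[Proposition~3.5]{Sch2}. The case $\Delta=0$ of (b) follows the idea of \cite[Lemma~3.12]{Sch3}. The additional terms in (b) allow us to treat singular points.

\begin{prop} \label{absorb}
	Let $u \in \cC$ be positive at $(a_0,w_0)$.
	\begin{itemize}
		\item[(a)] Locally, $u \in \Sigma_1$.
		\item[(b)] Let $\delta = (\delta_1,\ldots,\delta_d)$ and $\Delta$ be functions on $U \times V$ such that all real linear combinations of $\delta_1,\ldots,\delta_d,\Delta$ have rank at most $m$. Let $H$ be a symmetric matrix over $\cC$ that is positive definite at $(a_0,w_0)$, let $b \in \cB^d$ and $b_0 \in \cB$, and let $s : U \to [0,\infty)$ be continuous and zero at $a_0$. Then, locally,
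		\begin{equation} \label{form}
			\delta^\top H \delta + 2 s \Delta\, b^\top \delta + (s u + s^2 b_0) \Delta^2 \in \Sigma_m .
		\end{equation}
	\end{itemize}
\end{prop}
\begin{proof}
	\emph{(a):} If $|f| \le \alpha$ and $|g| \le \beta$ for constants $\alpha,\beta$, then
	\[
		\alpha\beta + fg = \tfrac12 (\alpha+f)(\beta+g) + \tfrac12 (\alpha-f)(\beta-g) \in \Sigma_1 .
	\]
	Hence $M + \sum_i f_i g_i \in \Sigma_1$ for every constant $M \ge \sum_i \sup|f_i| \sup|g_i|$. Locally, $u$ has this form with $M = u(a_0,w_0)$.

	\emph{(b):} We use the identity
	\begin{equation} \label{pair}
		M(\alpha^2+\beta^2) + 2h\alpha\beta = \tfrac12 (M+h)(\alpha+\beta)^2 + \tfrac12 (M-h)(\alpha-\beta)^2 .
	\end{equation}
	First let $\Delta = 0$. After a constant linear change of $\delta$, we have $H(a_0,w_0)=I$. Then
	\[
		\delta^\top H \delta = \sum_i \bigl(H_{ii} - \tfrac{d-1}{d}\bigr)\delta_i^2 + \sum_{i<j} \bigl( \tfrac1d (\delta_i^2+\delta_j^2) + 2H_{ij}\delta_i\delta_j \bigr)
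	\]
	lies locally in $\Sigma_m$, by (a) and \eqref{pair}.

	In general, the proof of (a) gives a constant $M > 0$ with $M \pm b_i \in \Sigma_1$ for $i=1,\ldots,d$. Choose $\kappa>0$ with $dM\kappa^{-2} < u(a_0,w_0)$. The function in \eqref{form} equals
	\begin{multline*}
		s \sum_{i=1}^d \bigl( M(\kappa^2\delta_i^2 + \kappa^{-2}\Delta^2) + 2 b_i \delta_i \Delta \bigr) \\
		+ \delta^\top (H - sM\kappa^2 I)\delta + s (u + s b_0 - dM\kappa^{-2})\Delta^2 .
	\end{multline*}
	The three terms lie locally in $\Sigma_m$ by \eqref{pair}, by the case $\Delta=0$ and by (a), respectively.
\end{proof}

Lifts of $S(L)$ are governed by the function $\sigma(A,w) := w^\top A w$. The next proposition is the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}, in semi-algebraic and local forms close to those in \cite[Sections~2 and~3]{Sch2}.

\begin{prop} \label{factor}
	Let $S = S(L)$.
	\begin{itemize}
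		\item[(a)] If $\sxdeg(S) \le m$, then $\sigma$ is, on $S \times \R^k$, a finite sum of squares of functions $\sum_{i=1}^m f_i(A)g_i(w)$ with semi-algebraic $f_i,g_i$.
		\item[(b)] Let $E$ be a closed cone, not necessarily convex, whose convex hull is $S$. Suppose that $\sigma \in \Sigma_m$ holds locally on $E \times \R^k$ at every $(A_0,w_0)$ with $A_0 \ne 0$, $|w_0|=1$ and $A_0w_0=0$. Then $\sxdeg(S) \le m$.
	\end{itemize}
\end{prop}
\begin{proof}
	\emph{(a):} Write $S = \pi(K \cap M)$, where $\pi$ is linear, $M$ is a subspace and $K$ is a product of psd cones of sizes at most $m$. Passing to a face of $K$, we may assume that $M$ meets the interior of $K$. By conic duality, for each $w$ there is $G(w) \in K$ with $\sigma(\pi(Y),w) = \sum_j \tr(Y_j G_j(w))$ for all $Y \in M$. Choose $G(w)$, and a preimage $Y(A) \in K \cap M$ of each $A \in S$, semi-algebraically. Then $\sigma(A,w)$ is the sum of the squared entries of the matrices $Y_j(A)^{1/2} G_j(w)^{1/2}$.

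	\emph{(b):} At points with $A_0w_0 \ne 0$, Proposition~\ref{absorb}(a) applies to $\sigma$. By compactness and gluing, there are $\R^m$-valued maps $f_j,g_j$ with $\sigma(A,w) = \sum_{j=1}^\ell (f_j(A)^\top g_j(w))^2$ for all $A \in E$ of trace one and all unit vectors $w$. Let $M$ be the space of those $Y \in (\cS^m)^\ell$ for which some $A \in L$ satisfies
	\[
		w^\top A w = \sum_j g_j(w)^\top Y_j\, g_j(w) \qquad \text{for all unit vectors } w.
	\]
	This $A$ is unique and depends linearly on $Y$. The image of $M \cap (\cS_+^m)^\ell$ under $Y \mapsto A$ is a convex cone contained in $S$. Taking $Y_j = f_j(A)f_j(A)^\top$, we see that it contains $E$. So it equals $S$.
\end{proof}

We next fix local coordinates. Let $A_0 \in S(L) \setminus \{0\}$ have corank $c \ge 1$ and rank $r = k-c$, and let $w_0 \in \ker A_0$ be a unit vector. After an orthogonal change of basis, $A_0 = \Diag(P_0,0)$ with a positive definite $P_0 \in \cS^r$, and $w_0 = e_{r+1}$. We split matrices into blocks $A_{11},A_{12},A_{22}$ and vectors as $w=(z,y) \in \R^r \times \R^c$. For $A$ near $A_0$, put
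\[
	P := A_{11}, \qquad X := -P^{-1}A_{12}, \qquad R := A_{22} - A_{12}^\top P^{-1} A_{12}, \qquad \zeta := z - Xy .
\]
Then
\begin{equation} \label{schur}
	\sigma(A,w) = \zeta^\top P \zeta + y^\top R y, \qquad Aw = (P\zeta,\ Ry - X^\top P \zeta).
\end{equation}
So $A$ is psd if and only if $R$ is, and both have the same corank. At $A_0$, the maps $X$ and $R$ vanish and have the differentials
\begin{equation} \label{diff}
	B \mapsto -P_0^{-1}B_{12} \qquad \text{and} \qquad B \mapsto B_{22}.
\end{equation}
Fix a complement $L'$ of $\R A_0$ in $L$. As $\sigma$ is homogeneous in both arguments, local membership in $\Sigma_m$ need only be checked for $y_1=1$ and $A = A_0+x$ with $x \in L'$. We then regard $P,X,R$ as rational functions of $x$.

We say that $L$ is \emph{transversal} at $A_0$ if $B \mapsto B_{22}$ maps $L$ onto $\cS^c$. For $w \in \R^k$, let $L_w := \setcond{A \in L}{Aw=0}$.

\begin{prop} \label{local}
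	Locally on $S(L) \times \R^k$ at $(A_0,w_0)$, the following hold.
	\begin{itemize}
		\item[(a)] $\sigma \in \Sigma_{c+1}$.
		\item[(b)] If $\dim L_{w_0} < c$, then $\sigma \in \Sigma_c$.
		\item[(c)] If $B \mapsto B_{22}$ is injective on $L'$, then $\sigma \in \Sigma_c$.
	\end{itemize}
\end{prop}
\begin{proof}
	\emph{(a):} We have $y^\top R y \in \Sigma_c$. For $\lambda \in \R^r$, the function $\lambda^\top \zeta = \lambda^\top z - (\lambda^\top X) y$ has rank at most $c+1$. So Proposition~\ref{absorb}(b), with $\Delta = 0$, applies to $\zeta^\top P\zeta$.

	\emph{(b):} Choose linear coordinates $(a',a'')$ on $L$ in which $L_{w_0}$ is given by $a'=0$. In the matrix of the map $A \mapsto Aw$, the columns belonging to $a'$ are independent at $w_0$. Hence there is an invertible matrix $T(w)$, continuous near $w_0$, such that
	\[
		\delta := T(w)Aw = \bigl(a' + F_1(w)a'',\ F_2(w)a''\bigr)
	\]
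	for some matrices $F_1(w),F_2(w)$. Real linear combinations of the entries of $\delta$ have rank at most $1 + \dim L_{w_0} \le c$. By \eqref{schur}, $(\zeta,Ry) = G\delta$ for a matrix $G$ over $\cC$ that is invertible at the base point. Proposition~\ref{absorb}(b) gives $\zeta^\top P \zeta + |Ry|^2 \in \Sigma_c$. The rest of $\sigma$ is $y^\top (R-R^2) y$. It lies in $\Sigma_c$, because $R-R^2$ is psd for small psd $R$.

	\emph{(c):} By \eqref{diff}, $\|x\| = O(\|R\|)$. Hence $X = O(s)$, where $s$ is the largest diagonal entry of $R$. By gluing, we may restrict to those $x$ for which $s = R_{jj}$, with $j$ fixed. Put $v := Re_j/s$ and $h := Xe_j/s$, with $v := e_j$ and $h := 0$ if $s=0$. Then $v_j=1$, the function $h$ is bounded, and $R' := R - svv^\top$ is psd.

	Let $\Delta := v^\top y$ and $\delta := \zeta + s\Delta h = z - (X - shv^\top)y$. The $j$-th column of $X - shv^\top$ is zero. So a real linear combination $\lambda^\top\delta + \lambda_0\Delta$ has the form
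	\[
		(\lambda^\top z + \lambda_0 y_j) + \sum_{i \ne j} f_i(x) y_i
	\]
	and has rank at most $c$. Now apply Proposition~\ref{absorb}(b) to the first three terms of
	\[
		\sigma = \delta^\top P \delta - 2s\Delta (Ph)^\top\delta + (s + s^2 h^\top P h)\Delta^2 + y^\top R' y . \qedhere
	\]
\end{proof}

We turn to lower bounds. We use that $\sxdeg(\cS_+^c) = c$, and that a closed, pointed, full-dimensional convex cone has the same extension degree as its dual \cite[Corollary~6 and (9)]{Av2}.

\begin{prop} \label{corank}
	If $L$ is transversal at $A_0$, then $\dim S(L) = n \ge \binom{c+1}{2}+1$ and $\sxdeg S(L) \ge c$.
\end{prop}
\begin{proof}
	The space $L'$ maps onto $\cS^c$, which gives the bound on $n$. If $B \in L$ has $B_{22}=I$, then $A_0+tB$ is positive definite for small $t>0$. Hence $S(L)$ spans $L$, and its dual cone consists of the functions $A \mapsto \tr(AY)$ on $L$ with $Y \in \cS_+^k$. Those vanishing at $A_0$ are given by $Y = \Diag(0,Y')$ with $Y' \in \cS_+^c$. By transversality, the function determines $Y'$. So a slice of the dual cone is isomorphic to $\cS_+^c$.
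\end{proof}

The next obstruction passes to leading terms in a sum of squares. Scheiderer \cite{Sch1} and Bodirsky, Kummer and Thom \cite{BKT} used arguments of this type to exclude semidefinite lifts altogether. In our setting the leading terms are squares of binomials, whose sums were studied by Reznick \cite{Rez}. In the local coordinates, with $w_0$ a multiple of $w$, condition \eqref{focal} reads
\begin{equation} \label{focal2}
	B_{22} = 0, \qquad B_{12}e_1 = 0 .
\end{equation}

\begin{prop} \label{obstruction}
	Let $c=2$ and let $L$ be transversal at $A_0$. Suppose that $B,C \in L$ satisfy \eqref{focal2} and
	\begin{equation} \label{twist}
		C_{22} = B_{12}^\top P_0^{-1} B_{12}, \qquad (C_{12}e_1)^\top P_0^{-1} B_{12}e_2 \ne 0 .
	\end{equation}
	Then $S(L)$ is not socr.
\end{prop}
\begin{proof}
	By \eqref{focal2} and \eqref{twist}, the value of $R$ at $A_0+tB+t^2C$ is $O(t^3)$. As $R$ is a submersion on $L$ at $A_0$, the implicit function theorem gives an analytic semi-algebraic curve
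	\[
		A(t) = A_0 + tB + t^2C + O(t^3)
	\]
	in $L$ on which $R=0$. In particular, $A(t) \in S(L)$. Along this curve,
	\[
		X(t)e_1 = t^2 p + O(t^3), \qquad X(t)e_2 = t q + O(t^2),
	\]
	where $p := -P_0^{-1}C_{12}e_1$ and $q := -P_0^{-1}B_{12}e_2$. By \eqref{twist}, $p^\top P_0 q \ne 0$. So we can choose $\lambda \in \R$ with $p^\top P_0 (p+\lambda q) < 0$. Put
	\[
		y(u) := e_1 + \lambda u e_2, \qquad w(u) := \bigl(X(u)y(u),\, y(u)\bigr), \qquad \theta(t,u) := \sigma(A(t),w(u)).
	\]
	By \eqref{schur}, $\theta = \zeta^\top P(t) \zeta$ with $\zeta = (X(u)-X(t))y(u)$. Thus $\theta(t,t)=0$. For fixed $\tau>0$ and $t = \tau u$, we have $\zeta = -u^2(\tau-1)(\tau p + p + \lambda q) + O(u^3)$. Therefore
	\begin{equation} \label{limit}
		\lim_{u \downarrow 0} u^{-4}\theta(\tau u,u) = (\tau-1)^2 (h_2\tau^2 + h_1\tau + h_0)
	\end{equation}
	with real $h_0,h_1,h_2$ and $h_1 = 2p^\top P_0(p+\lambda q) < 0$.

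	Assume that $S(L)$ is socr. By Proposition~\ref{factor}(a), $\theta = \sum_j \psi_j^2$ on some $(0,\varepsilon)^2$, where each $\psi_j$ has the form $f_1(t)g_1(u)+f_2(t)g_2(u)$ with semi-algebraic factors. Each $\psi_j$ vanishes for $t=u$. Decreasing $\varepsilon$ as needed, we may assume that every univariate function below is given by a Puiseux series and is either identically zero or nowhere zero.

	Consider a non-zero $\psi_j$. Its factors $f_1,f_2$ are linearly independent, since a product $f(t)g(u)$ that vanishes for $t=u$ is zero. After a constant linear change of the factors, $f_1$ and $f_2$ have different orders $\alpha_j,\beta_j \in \mathbb{Q}$. From $f_1g_1+f_2g_2=0$ we get $(g_1,g_2) = \mu \cdot (f_2,-f_1)$ for a non-zero semi-algebraic function $\mu$. Hence, for fixed $\tau > 0$,
	\[
		\psi_j(\tau u,u) = \mu(u)\bigl(f_1(\tau u)f_2(u) - f_2(\tau u)f_1(u)\bigr) = \kappa_j u^{\gamma_j}\bigl(\tau^{\alpha_j} - \tau^{\beta_j} + o(1)\bigr),
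	\]
	where $\kappa_j \ne 0$ and $\gamma_j$ do not depend on $\tau$. As $\psi_j^2 \le \theta$, we have $\gamma_j \ge 2$. So \eqref{limit} gives
	\begin{equation} \label{binomials}
		(\tau-1)^2 (h_2\tau^2 + h_1\tau + h_0) = \sum_{j \,:\, \gamma_j = 2} \kappa_j^2 (\tau^{\alpha_j} - \tau^{\beta_j})^2 \qquad \text{for all } \tau>0.
	\end{equation}
	The functions $\tau^\alpha$ with $\alpha \in \mathbb{Q}$ are linearly independent, so $\tau^\alpha \mapsto |\alpha-2|$ defines a linear functional on their span. Its value on $(\tau^\alpha-\tau^\beta)^2$ is $|2\alpha-2| + |2\beta-2| - 2|\alpha+\beta-2| \ge 0$. Its value on the left-hand side of \eqref{binomials} is $2h_1<0$. This is a contradiction.
\end{proof}

The genericity arguments rely on the following principle. Let $\rho : J \to \Gr(n)$ be a smooth semi-algebraic map on a manifold, and let $J' \subseteq J$ be semi-algebraic and nowhere dense. Then
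\begin{equation} \label{sard}
	\text{for generic $L$, the fiber $\rho^{-1}(L)$ is empty or is not contained in $J'$.}
\end{equation}
Indeed, by Sard's theorem, a generic fiber is empty or has dimension $\dim J - \dim \Gr(n)$. Its intersection with $J'$ has smaller dimension, because $\dim J' < \dim J$.

Part (a) of the next proposition is the well-known generic non-degeneracy of semidefinite programs \cite{AHO}.

\begin{prop} \label{generic}
	Let $k \ge 3$ and $m \ge 1$. For generic $L \in \Gr(n)$, the following hold.
	\begin{itemize}
		\item[(a)] $L$ is transversal at every non-zero singular matrix of $S(L)$.
		\item[(b)] If $n \le k+m-k/m$, then $\dim L_w < m$ for all $w \ne 0$.
		\item[(c)] If $S(L)$ has a focal matrix, then $2n \ge k+6$, and the assumptions of Proposition~\ref{obstruction} hold for some $A_0$ and $w_0$.
	\end{itemize}
\end{prop}
\begin{proof}
	Let $D := \binom{k+1}{2}$, so that $\dim\Gr(n) = n(D-n)$.

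	\emph{(a):} If $L$ is not transversal at $A$, then $A \in L \subseteq Y^\perp$ for some non-zero $Y \in \cS^k$ with $AY=0$. For each corank $c$, the pairs $(\R A,\R Y)$ form a set of dimension $(D - \binom{c+1}{2} - 1) + (\binom{c+1}{2}-1) = D-2$. So the subspaces $L$ in question form a set of dimension at most $D-2+(n-1)(D-1-n) = n(D-n)-1$.

	\emph{(b):} For fixed $w \ne 0$, the equation $Aw=0$ defines a subspace of co-dimension $k$ in $\cS^k$. So the condition $\dim L_w \ge m$ defines the empty set or a Schubert variety of co-dimension $m(m-n+k) \ge k$. The line $\R w$ depends on only $k-1$ parameters.

	\emph{(c):} We may assume $n \ge 2$. Let $J$ be the set of tuples $(\R A_0, \R w_0, \Pi, L)$ in which $A_0$ is psd of corank $2$, $w_0 \in \ker A_0 \setminus \{0\}$, $\Pi$ is a plane spanned by $A_0$ and a solution $B$ of \eqref{focal2}, and $\Pi \subseteq L \in \Gr(n)$. Condition \eqref{focal2} consists of $k+1$ independent linear equations. Choosing the four entries in turn, we see that $J$ is a manifold of dimension
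	\[
		(D-4) + 1 + (D-k-3) + (n-2)(D-n) = \dim\Gr(n) + 2n-k-6 .
	\]
	If $2n < k+6$, a generic fiber of $J \to \Gr(n)$ is therefore empty.

	Let $2n \ge k+6$, so that $n \ge 5$. The assumptions of Proposition~\ref{obstruction} define a semi-algebraic subset of $J$. By \eqref{sard}, it suffices to show that this subset is dense. The condition $B_{12}e_2 \ne 0$ is dense, so fix $A_0,w_0,B$ satisfying it. Let $L$ be spanned by $A_0,B$ and further matrices $C^{1},\ldots,C^{n-2}$. For generic $C^i$, the blocks $C^1_{22},C^2_{22},C^3_{22}$ form a basis of $\cS^2$. Then $L$ is transversal at $A_0$, and exactly one linear combination $C$ of $C^1,C^2,C^3$ satisfies the equation in \eqref{twist}. The number $(C_{12}e_1)^\top P_0^{-1}B_{12}e_2$ is a rational function of the $C^i$. It is not identically zero, as the choice $C^1_{22} = B_{12}^\top P_0^{-1}B_{12} \ne 0$ and $C^1_{12}e_1 = B_{12}e_2$ shows. Hence it is non-zero for generic $C^i$.
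\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
	\emph{(a):} We may assume $n \ge 2$. Let $E$ be the set of singular matrices in $S(L)$. Since $L$ contains a non-zero matrix of trace zero, every positive definite matrix in $L$ lies on a segment with endpoints in $E$. So the convex hull of $E$ is $S(L)$. We verify the assumption of Proposition~\ref{factor}(b) with $m=2$ at a point $(A_0,w_0)$.

	\emph{Case~1: $A_0$ has corank $1$.} This is Proposition~\ref{local}(a).

	\emph{Case~2: $A_0$ has corank $2$.} Write $y = (1,\eta)$ and let $X_1,X_2$ be the columns of $X$, so that $\zeta = z - X_1 - \eta X_2$. We construct non-linear coordinates $(p,\eta)$ for $w$ in which $p$ is constant on the kernel line of each matrix of corank $2$. In these coordinates, $\sigma$ will take the form \eqref{form}.

	\emph{Step~1: the coordinates.} As $A_0$ is not focal, \eqref{diff} and \eqref{focal2} show that $x \mapsto (X_1(x),R(x))$ has an injective differential at $0$. So there is a linear map $\pi : \R^r \times \cS^2 \to L'$ such that the differential of $\Lambda(x) := \pi(X_1(x),R(x))$ at $0$ is the identity. For $p \in \R^r$ near $0$, define
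	\[
		\chi(p) := \Lambda^{-1}(\pi(p,0)), \qquad \varphi(p) := X_2(\chi(p)).
	\]
	These maps are smooth and vanish at $0$. From $x = \Lambda^{-1}(\pi(X_1,R)) = \chi(X_1) + O(\|R\|)$ we get
	\begin{equation} \label{approx}
		X_2 = \varphi(X_1) + O(\|R\|).
	\end{equation}
	Near the origin, the equation $z = p + \eta\varphi(p)$ has a unique small solution $p = p(z,\eta)$, which is smooth. From now on, $p$ denotes this function of $w$.

	\emph{Step~2: the term $y^\top R y$.} If $A_0+x \in E$, then $R = svv^\top$ with $s = \tr R \ge 0$ and a unit vector $v \in \R^2$. We use $a = (x,v)$ as the first variable. It suffices to prove $\sigma \in \Sigma_2$ locally at each base point $a_0 = (0,v^0)$. Indeed, the unit circle is compact, so we can then glue and choose one $v$ for each $x$. Put
	\[
		(\xi,\ \Delta,\ \tau,\ u) :=
		\begin{cases}
			\bigl(0,\ 1,\ \eta,\ (v_1+v_2\eta)^2\bigr) & \text{if } v^0_1 \ne 0, \\
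			\bigl(-v_1/v_2,\ \eta + v_1/v_2,\ 1,\ v_2^2\bigr) & \text{if } v^0_1 = 0.
		\end{cases}
	\]
	In both cases, $\xi$ is a continuous function of $a$ that vanishes at $a_0$, the function $u \in \cC$ is positive at the base point, and
	\[
		y^\top R y = su\Delta^2, \qquad \eta - \xi = \tau\Delta .
	\]

	\emph{Step~3: the term $\zeta^\top P\zeta$.} Let $\tilde p := p(X_1+\xi X_2,\,\xi)$, a continuous function of $a$. Since $p(X_1+\xi\varphi(X_1),\xi) = X_1$, estimate \eqref{approx} gives $\tilde p = X_1 + O(s)$. Using \eqref{approx} again, we get $\varphi(\tilde p) - X_2 = sh$ for a bounded function $h$ of $a$. Consequently,
	\begin{align*}
		\zeta & = z - (X_1+\xi X_2) - (\eta-\xi)X_2 \\
		& = p + \eta\varphi(p) - \tilde p - \xi\varphi(\tilde p) - (\eta-\xi)X_2 \\
		& = (p-\tilde p) + \eta\bigl(\varphi(p)-\varphi(\tilde p)\bigr) + s\tau\Delta h .
	\end{align*}
	Identify $L'$ with $\R^{n-1}$ and put
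	\[
		\delta = (\delta',\delta'') := \bigl(p-\tilde p,\ \chi(p)-\chi(\tilde p)\bigr).
	\]
	Every real linear combination of $\Delta$ and the entries of $\delta$ is a function of $w$ minus a function of $a$. So it has rank at most $2$.

	For a rational map $F$ with denominator $q$, where $q(0) \ne 0$, one can write $F(x)-F(\tilde x) = J_F(x,\tilde x)(x-\tilde x)$, where the entries of $J_F$ are polynomials divided by $q(x)q(\tilde x)$, and $J_F(0,0)$ is the differential of $F$ at $0$. We apply this to $X_2$ and $\Lambda$ at the points $\chi(p)$ and $\chi(\tilde p)$. We obtain matrices $J_1,J_2$ over $\cC$, with $J_2 = I$ at the base point, such that
	\begin{equation} \label{relation}
		\varphi(p)-\varphi(\tilde p) = J_1\delta'', \qquad \pi(\delta',0) = J_2\delta'' .
	\end{equation}
	Thus $\zeta = G\delta + s\tau\Delta h$ with $G := (I,\ \eta J_1)$. Let $H$ be the symmetric matrix over $\cC$ of the quadratic form
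	\[
		d = (d',d'') \ \mapsto\ (Gd)^\top P\, Gd + |J_2d'' - \pi(d',0)|^2 .
	\]
	At the base point this form is $d'^\top P_0 d' + |d''-\pi(d',0)|^2$, which is positive definite. By \eqref{relation}, its second summand vanishes for $d=\delta$. Hence
	\[
		\sigma = \delta^\top H\delta + 2s\Delta\,(\tau G^\top P h)^\top\delta + (su + s^2\tau^2 h^\top P h)\Delta^2 ,
	\]
	and Proposition~\ref{absorb}(b) shows that $\sigma \in \Sigma_2$ locally.

	\emph{(b):} Let $L$ be generic. If $\cork(L) \ge 3$, then $S(L)$ is not socr by Propositions~\ref{generic}(a) and~\ref{corank}. If $S(L)$ has a focal matrix, then it is not socr by Propositions~\ref{generic}(c) and~\ref{obstruction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{blocks}]
	The bound $c+1$ follows from Proposition~\ref{local}(a) and Proposition~\ref{factor}(b) with $E=S(L)$. The two lower bounds follow from Propositions~\ref{generic}(a) and~\ref{corank}.

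	\emph{(a):} We apply Proposition~\ref{factor}(b) with $m=c$. Matrices of corank less than $c$ are covered by Proposition~\ref{local}(a). Let $A_0$ have corank $c$. If $n = \binom{c+1}{2}+1$, then $B \mapsto B_{22}$ is bijective on $L'$ by transversality, and Proposition~\ref{local}(c) applies. If $n \le k+c-k/c$, then Propositions~\ref{generic}(b) and~\ref{local}(b) apply.

	\emph{(b), Case~1: $c=k-1$ and $n \ge \binom{k}{2}+2$.} The co-dimension of $L$ is at most $k-2$. So the condition $vv^\top \in L$ defines an intersection of at most $k-2$ generic quadrics in $\mathbb{P}^{k-1}$. This variety is smooth, irreducible and not contained in a hyperplane. It has a real point, so its real points are Zariski dense. Hence we can choose arbitrarily many real points $v_i$ on it, any $k$ of which are linearly independent. If $w \ne 0$ is orthogonal to $k-1$ of them, then $\sigma(v_iv_i^\top,w)$ vanishes for these indices only. The matrices $v_iv_i^\top$ thus form a $(k-1)$-neighborly set, and $\sxdeg S(L) \ge k$ by the result of \cite{Av2} quoted in the introduction.

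	\emph{(b), Case~2: $\nu := n-k-\binom{c}{2} \ge 2$.} Let $r := k-c$. We need two more properties of a generic $L$.

	First, $n-1 = \binom{c+1}{2} + r + (\nu-1)$. Applying \eqref{sard} to the manifold of triples $(\R A_0,\R w_0,L)$, we find $A_0 \in S(L)$ of corank $c$ and $w_0 \in \ker A_0$ such that
	\begin{equation} \label{submersion}
		x \mapsto (R(x),\,X(x)y) \in \cS^c \times \R^r
	\end{equation}
	is a submersion for $(x,y) = (0,e_1)$, and hence for all nearby $(x,y)$.

	Second, for generic $w$, the space $L_w$ is a generic $(n-k)$-dimensional subspace of $\setcond{A \in \cS^k}{Aw=0} \cong \cS^{k-1}$. By Kutz's theorem \cite{Kutz}, the $(r+1)$-minors of a symmetric matrix of indeterminates of size $k-1$ generate a prime ideal of co-dimension $\binom{c}{2}$ with a Cohen--Macaulay quotient. By Bertini's theorem, a generic linear section of affine dimension $\nu \ge 2$ is irreducible and generically reduced. Being Cohen--Macaulay, it is reduced. Thus the $(r+1)$-minors generate a prime ideal $\mathfrak p_w$ of dimension $\nu$ in the ring of complex polynomials on $L_w$.

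	Let $Z := \setcond{x \in L'}{R(x)=0}$, $W := \setcond{(z,y)}{y_1=1}$ and
	\[
		\Gamma := \setcond{(x,w) \in Z \times W}{z = X(x)y}.
	\]
	Near $(0,w_0)$, the sets $Z$ and $\Gamma$ are analytic manifolds, and both projections $\Gamma \to Z$ and $\Gamma \to W$ are submersions, by \eqref{submersion}. So, by moving a point of $\Gamma$ slightly, we can make its components avoid given nowhere dense subsets of $Z$ and $W$.

	Assume that $\sxdeg S(L) \le c$, and write $\sigma$ as in Proposition~\ref{factor}(a). Choose small connected open sets $U \subseteq Z$ and $V \subseteq W$, close to $0$ and $w_0$, such that $U \times V$ meets $\Gamma$ and all factors are analytic on $U$ and $V$. The function $\sigma$ vanishes on $\Gamma$ but not on all of $U \times V$. So one of the functions being squared, say $\psi$, has the same two properties. Write $\psi = \sum_{i=1}^d f_i(x)g_i(w)$ with $d \le c$ and analytic factors, where $f_1 \ne 0$ and the $g_i$ are linearly independent. By analyticity, the $g_i$ are independent on every non-empty open subset of $V$. Shrinking $U \times V$ around a suitable point of $\Gamma$, we may assume that $f_1$ and $g_1$ have no zeros and that
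	\[
		\Phi := (g_2/g_1,\ldots,g_d/g_1)
	\]
	has constant rank on $V$. Fix a generic $w \in V$ for which $\Gamma_w := \setcond{x \in U}{(x,w) \in \Gamma}$ is non-empty. The differential of $\Phi$ at $w$ has rank at most $c-1$. So its kernel contains a subspace $N$ of $\{y_1=0\}$ of dimension $(k-1)-(c-1) = r$.

	Consider the polynomial $\det(A|_N)$ of degree $r$ on $L_w$, where $A|_N$ is the restriction of $A$ as a quadratic form. By \eqref{submersion}, there is an $x$ with $X(x)y=z$ such that $R(x)$ is psd with kernel $\R y$. Then $A_0+x$ is psd with kernel $\R w$, and $w \notin N$. So the polynomial is non-zero. It does not lie in $\mathfrak p_w$, which is generated in degree $r+1$. On the other hand, $\Gamma_w$ is a manifold of dimension $\nu-1$. So the multiples of the matrices $A_0+x$ with $x \in \Gamma_w$ are Zariski dense in the variety of $\mathfrak p_w$. Hence there is $x \in \Gamma_w$ such that $A = A_0+x$ satisfies $\det(A|_N) \ne 0$. In particular, $N \cap \ker A = \{0\}$.

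	The affine space $W \cap \ker A$ passes through $w$, has dimension $c-1$ and is complementary to $N$. So $\Phi$ has the same rank at $w$ as its restriction to $V \cap \ker A$. By the constant rank theorem, every value that $\Phi$ takes near $w$ is attained on $V \cap \ker A$. But $\psi(x,\cdot)/g_1$ is an affine function of $\Phi$ and vanishes on $V \cap \ker A$. Therefore $\psi(x,\cdot)$ vanishes near $w$. Since $f_1(x) \ne 0$, this contradicts the independence of the $g_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
	Let $n \le 6$ and $2n \le k+5$. By Propositions~\ref{corank} and~\ref{generic}, a generic $L$ has $\cork(L) \le 2$ and no focal matrix. So Theorem~\ref{main}(a) applies. In the remaining cases, by Theorem~\ref{main}(b), it suffices to find a non-empty open set of subspaces that have $\cork(L) \ge 3$ or a focal matrix.

	\emph{Case~1: $n \ge 7$.} Then $k \ge 4$, and we can choose $L$ transversal at a non-zero psd matrix $A_0 \in L$ of corank $3$. As $R$ is a submersion, it still has a zero near $A_0$ after a small perturbation of $L$.

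	\emph{Case~2: $n \le 6$ and $2n \ge k+6$.} Then $n \in \{5,6\}$ and $1 \le r := k-2 \le 2n-8$. Choose $u_1,\ldots,u_4 \in \R^r$ such that $u_1^\top u_1 = u_1^\top u_3 = 1$ and the first $2n-8$ of them span $\R^r$. Let $L$ consist of the matrices with the blocks
	\[
		A_{11} = x_0 I, \qquad A_{12} = \bigl(q_2u_3 + Y_{22}u_2 + Y_{12}u_4,\ \ q_1u_1\bigr), \qquad A_{22} = Y,
	\]
	where $x_0,q_1,q_2 \in \R$ and $Y \in \cS^2$. If $n=5$, we set $q_2$ and the variable $\beta$ below equal to zero. For $x_0=1$, the equation $R=0$ determines $Y$ near $0$ as a smooth function of $q=(q_1,q_2)$, with $Y_{22} = q_1^2$ and $Y_{12} = q_1q_2 + O(|q|^3)$. We obtain psd matrices $A(q)$ of corank $2$. For $y = (1,\eta)$, they satisfy
	\[
		-X(q)y = \eta q_1u_1 + q_1^2u_2 + q_2u_3 + q_1q_2u_4 + O(|q|^3).
	\]
	Put $\partial := \partial/\partial q_1 + \beta\,\partial/\partial q_2$. The map $(q,\eta,\beta) \mapsto -\partial X(q)\,y$ vanishes at the origin and has the surjective linear part $\eta u_1 + 2q_1u_2 + \beta u_3 + q_2u_4$. The matrices $A(q)$ and $X(q)$ depend smoothly on a perturbation of the basis of $L$. So this map has a zero near the origin for all nearby subspaces. At such a zero, let $B := \partial A(q)$. It is not a multiple of $A(q)$, because its $x_0$-coordinate is $0$ and its $q_1$-coordinate is $1$. For $y' \in \R^2$, differentiating $A(q)\,(X(q)y',y') = 0$ gives
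	\[
		B\,(X(q)y',\,y') = -A(q)\,(\partial X(q)\,y',\,0).
	\]
	So $B$ vanishes on $\ker A(q)$ as a quadratic form, and $Bw=0$ for $w = (X(q)y,y)$. Thus $A(q)$ is focal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{example}]
	Let $A_0,B,C$ be the coefficient matrices of $x_0,x_1,x_2$, and let $w_0 = e_4$. Exchange the last two coordinates to obtain the local coordinates. Then $P_0=I$, $B_{22}=0$, $B_{12}e_1=0$, $B_{12}e_2 = (1,0)$, $C_{12}e_1 = (1,1)$ and $C_{22} = \Diag(0,1)$. The space is transversal at $A_0$, so Proposition~\ref{obstruction} applies.

	We return to the original coordinates. The matrices of the slice with $x_0=0$ form the ray spanned by $e_4e_4^\top$. Solving $Aw=0$ shows that the face $S(L_w)$ has dimension at most $1$, unless $w$ is a multiple of $(a,a,0,1)$ or $(a,0,1,0)$ for some $a \in \R$. In these two cases $\dim L_w = 2$, and the elements of $L_w$ satisfy $x_2=-ax_0$ and $x_1=-ax_0$, respectively. Every proper face is contained in some $S(L_w)$ with $w \ne 0$. Hence a matrix with $x_0 \ne 0$ lies in at most two proper faces of dimension greater than $1$. In a $2$-neighborly set with at least four elements, the elements span distinct rays and each lies in at least three such faces. This is impossible.
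\end{proof}

\begin{proof}[Proof of Corollary~\ref{sizes}]
	Let $c := \cork(L)$.

	\emph{(a):} If $c<m$, use $\sxdeg S(L) \le c+1$. If $c \ge m$, then $n \ge \binom{c+1}{2}+1$ forces $c=m$ and $n = \binom{c+1}{2}+1$, so Theorem~\ref{blocks}(a) applies.

	\emph{(b):} If $S(L)$ has no matrix of rank one, then $c+1 \le k-1$. Otherwise $c=k-1$ and $n \ge \binom{k}{2}+1$, so the co-dimension of $L$ is at most $k-1$. By Theorem~\ref{blocks}, $\sxdeg S(L)$ equals $k-1$ if the co-dimension is $k-1$, and equals $k$ if it is smaller.
\end{proof}

\end{document}
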